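# Learning Power Spectrum Maps from Parity Bits of Power Measurements: Rate–Distortion Guarantees with Independent Channels or Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexpensive sensors for spectrum cartography observe only the power at the output of a filter, which mixes the channels. This paper bounds what such sensors lose against a centralized encoder that knows every periodogram in the network. Suppose that the powers of $M$ channels at $N$ sensors lie in $[0,1]$, that the filter gains can be chosen freely, and that the channels are independent with known but otherwise arbitrary laws. Each reading is reduced to the parity bit of a dithered uniform quantizer. It is shown that $O(\theta^{-2}[R(D)+N\log^3(2MN/(\theta D))])$ such bits recover all $N$ spectra with mean-square error $(1+\theta)D$, where $R(D)$ is the centralized rate–distortion function. The scheme uses one snapshot, with no cooperation or feedback. With one-bit acknowledgments, the same bound holds in expectation for arbitrarily dependent channels. For independent stationary Sobolev maps sensed on a grid, with at least polylogarithmically many bits per sensor, the minimax error is determined up to constants. When the Sobolev integrability index is below two, this error can be polynomially smaller than that of channel-by-channel sensing or of any fixed kernel expansion.

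## I. Introduction

A power spectral density (PSD) map describes how radio power varies with position and frequency. Early estimators built such maps from periodograms [2], which are expensive to acquire and to transmit. Following the single-location scheme of [3], Romero, Kim, Giannakis, and López-Valcarce [1] proposed a much simpler sensor, made of a pseudo-random filter, a power meter, and a scalar quantizer. They developed kernel estimators for its output and showed numerically that a few bytes per sensor give useful maps; see also [4].

This leaves open the price of the simplification. The sensor never sees its own spectrum, cannot perform vector quantization, and does not know what its neighbors observe. The natural benchmark has none of these handicaps. It is an encoder that holds the exact spectra of all sensors, and it needs at least $R(D)$ nats to reach mean-square error (MSE) $D$.

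Several lines of work address parts of this comparison.

- **Quantized radio maps.** The error bounds in [5] assume tensor or deep generative models and sensors that quantize each frequency bin separately.
- **Dense sensor networks.** Identical scalar quantizers can require a sum rate that diverges with the sensor density [6]. For Gaussian fields, Kashyap et al. [7] bound the excess of distributed over centralized coding by a constant that depends on the covariance and the distortion. They use unrestricted encoders and long blocks of independent snapshots. High-resolution block coding is studied in [8], and one-bit sampling of a bandlimited field in [9].
- **Pointwise mixtures.** The closest guarantee for general signal classes is due to Jalali and Yuan [10, Thm. 1]. From one unquantized mixture at each of $N$ locations, a bounded class that has a code of length $R$ and distortion $D$ is recovered with MSE $D+O(\sqrt{R/N})$. This needs neither independence nor feedback, but it certifies MSE $O(D)$ only with about $R/D^2$ readings.
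- **Centralized compressed sensing.** Boufounos introduced parity quantization of random projections [11] and its coarse-to-fine decoding [12]. Spatial coupling attains the optimal number of unquantized measurements asymptotically for i.i.d. entries [13]. These designs are free to combine entries that, in cartography, belong to different sensors.

The main contribution of this paper is a finite-sample comparison that holds for every bounded law. For independent channels, the sensors of [1], equipped with dither and adjustable filter gains and keeping only the least significant bit of each reading, reach MSE $(1+\theta)D$ at the sensor locations with

$$
O\!\left(\frac{1}{\theta^{2}}\left[R(D)+N\log^3\frac{2MN}{\theta D}\right]\right)\tag{1}
$$

bits in total. No smoothness, sparsity, or Gaussianity is assumed, and the sensors may be placed arbitrarily. Acknowledgments from the fusion center remove the independence assumption, with (1) then bounding the expected number of bits. For fixed-length schemes without feedback, examples show that neither independence nor an additive overhead per sensor can simply be dropped.

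The main obstacle is that every bit depends on many channels. Their estimation errors therefore become dependent, and they could pile up at one sensor and overload it. The device introduced here converts mixed parity bits into comparisons of every channel with a threshold that the fusion center chooses *after* the measurement. The law of each comparison depends on its own channel only, and the joint law obeys a product inequality that yields concentration across channels.

Sec. II formulates the problem. Secs. III and IV treat independent and dependent channels, respectively. Sec. V derives minimax rates for Sobolev maps, and Sec. VI concludes. Most proofs are in the appendices.

**Notation.** Logarithms are natural unless a base is shown, and $\mathrm i$ is the imaginary unit. The Euclidean or Frobenius norm is $\|\cdot\|$. The relation $a\lesssim b$ means $a\le Cb$. Constants are absolute, except in Sec. V and Appendix E, where they may depend on $(s,d,p)$.

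## II. System Model and Problem Statement

As in [1], the PSD at location $\mathbf x$ is $\sum_{m=1}^M l_m(\mathbf x)\phi_m(f)$, where the spectral shapes $\phi_m(f)$ are known and $l_m(\mathbf x)$ is the power of channel $m$. Powers are normalized to $[0,1]$. With sensors at $\mathbf x_1,\ldots,\mathbf x_N$, let $\mathbf L$ be the random $M\times N$ array with entries $l_{mn}:=l_m(\mathbf x_n)$ and rows $\mathbf l_m$.

A *reading* at sensor $n$ uses a filter with power gains $\boldsymbol\varphi\in[0,1]^M$ and produces the bit

$$
b=(-1)^{\lfloor(\sum_m\varphi_ml_{mn}+\nu+\omega)/\Delta\rfloor}.\tag{2}
$$

Here $\Delta$ is a quantization step common to all readings, and the dither $\omega$ is uniform on $[0,2\Delta)$. The measurement errors $\nu$ are i.i.d. with an unknown law of standard deviation at most $\Delta/10$. All dithers and errors are independent of each other and of everything else. The fusion center knows the filters and dithers through shared randomness.

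Every $\boldsymbol\varphi\in[0,1]^M$ is assumed realizable, as is the case for ideal filters and channels in disjoint bands.

Sensor $n$ sends $P_n$ bits of the form (2). The problem is to make $\mathrm{MSE}:=\mathbb E\|\hat{\mathbf L}-\mathbf L\|^2/(MN)$ small with few bits. This amounts to recovering the noiseless periodogram of every sensor. Interpolation between sensors is considered in Sec. V.

The benchmark is

$$
R(D):=\inf\{I(\mathbf L;\mathbf Z):\ \mathbb E\|\mathbf Z-\mathbf L\|^2\le MND\}.
$$

By data processing, any scheme with $\mathrm{MSE}\le D$ delivers at least $R(D)/\log 2$ bits on average, even if it is centralized or interactive. Scalar quantization gives $R(D)\le MN/D$ for $D\le1$.

The fusion center represents its knowledge by a prior $q$. For a random vector $\mathbf l$ and a probability measure $q$ on the same Euclidean space, define

$$
G_{\mathbf l}(t):=-\log\int e^{-t\|\mathbf z-\mathbf l\|^2}q(d\mathbf z),\qquad G(t):=\mathbb E\,G_{\mathbf l}(t).
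$$

Both functions are concave and nondecreasing on $t\ge0$, and vanish at zero.

**Definition 1.** The array $\mathbf L$ is *$(R,D)$-compressible under $q$* if $G(t)\le R+tMND$ for every $t>0$.

**Remark 1 (Every law is compressible).** Choose $\mathbf Z$ with distortion at most $D$ and $I(\mathbf L;\mathbf Z)\le R(D)+1$, and let $q$ be its law. The Gibbs variational inequality gives $G(t)\le I(\mathbf L;\mathbf Z)+t\,\mathbb E\|\mathbf Z-\mathbf L\|^2$. Hence Definition 1 holds with $R=R(D)+1$. If the rows of $\mathbf L$ are independent, then $\sum_mI(\mathbf l_m;\mathbf z_m)\le I(\mathbf L;\mathbf Z)$, so $q$ can be replaced by the product of the laws of the rows of $\mathbf Z$.

**Remark 2 (Deterministic classes).** Suppose that a set of arrays is covered by $e^R$ balls of radius $\sqrt{MND}$. Then every law on this set, including every point mass, is $(R,D)$-compressible under the uniform prior on the centers.

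Throughout, $R\ge0$, $D,\theta\in(0,1]$, and

$$
\Lambda:=\log\frac{2M(N+R)}{\theta D},\qquad c:=\frac1{50}.
$$

## III. Learning PSD Maps without Feedback

The scheme has three parts. Sec. III-A separates the channels, Sec. III-B refines the estimate of one map, and Sec. III-C schedules the refinements so that no sensor is overloaded.

### A. Decoupling the channels

Fix a sensor $n$ and gains $\mathbf a\in[0,\pi/\Delta]^M$. A *pair* consists of two readings $b^+,b^-$, with dithers $\omega^\pm$ and complementary filters

$$
\varphi_m^\pm=\frac{\Delta a_m}{2\pi}(1\pm\sigma_m).
$$

The vector $\boldsymbol\sigma$ is uniform on $\{\pm1\}^M$ and is drawn anew for each pair. After receiving the bits, the fusion center may select any centers $\mathbf u\in\mathbb R^M$ and compute

$$
Z:=b^+b^-\exp\Big(-\frac{\mathrm i\pi}{\Delta}(\omega^+-\omega^-)-\mathrm i\sum_m\sigma_ma_mu_m\Big).\tag{3}
$$

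Let $r_m:=a_m(l_{mn}-u_m)$, and call $\|\mathbf r\|^2$ the *load*.

**Lemma 1.** *Fix $\mathbf L$, $\mathbf a$, and $\mathbf u$.*

*(a) $\mathbb E[Z\mid\boldsymbol\sigma]=\kappa e^{\mathrm i\boldsymbol\sigma^T\mathbf r}$, where $\kappa\in[0.36,0.41]$ depends only on the law of $\nu/\Delta$.*

*(b) There is a procedure, which knows neither $\mathbf r$ nor $\kappa$, with the following property. If $\|\mathbf r\|\le1$, it converts a stream of pairs into i.i.d. vectors $\boldsymbol\eta\in\{\pm1\}^M$, called answers, with law*

$$
\mu_{\mathbf r}(\boldsymbol\eta)=2^{-M}\Big(1+c\,\frac{\sin(\boldsymbol\eta^T\mathbf r)}{\prod_m\cos r_m}\Big).\tag{4}
$$

*For an absolute integer $C_0$, the probability that $K$ answers consume more than $C_0K$ pairs is at most $e^{-K}$.*

**Lemma 2.** *If $\|\mathbf r\|\le1$ and $\boldsymbol\eta\sim\mu_{\mathbf r}$, then $\mathbb E\eta_m=c\tan r_m$. Moreover, for all nonnegative functions $h_m$,*

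$$
\mathbb E\prod_mh_m(\eta_m)\le\prod_m\big(\mathbb E\,h_m(\eta_m)^2\big)^{1/2}.\tag{5}
$$

*In particular, $\mathbb E\exp(\mathbf v^T(\boldsymbol\eta-\mathbb E\boldsymbol\eta))\le e^{\|\mathbf v\|^2}$ for all $\mathbf v$.*

*Proof:* See Appendix A. ∎

Thus a constant number of bits yields a noisy comparison of $l_{mn}$ with $u_m$ for all $m$ at once. The denominator in (4) cancels the attenuation caused by the other channels. Although it is unknown, the division is carried out exactly by a Bernoulli factory [15]. Inequality (5) will play the role that Finner's inequality [16] plays for read-$k$ families [17].

### B. Refining one map

Let $\Lambda_1:=C_1\Lambda\ge1$, where $C_1$ is a sufficiently large absolute constant. Set

$$
\gamma:=\frac\theta{16},\quad R_+:=R+N,\quad t:=\frac{R_+}{\gamma MND},\quad J:=\Big\lceil\log_2\frac{Mt}\gamma\Big\rceil,\quad K:=\Big\lceil\frac{512\Lambda_1^2}{c^2\gamma}\Big\rceil.
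$$

For $0\le j\le J$, set

$$
t_j:=2^{j-J}t,\qquad\tau_j^2:=\frac\gamma{2t_j},\qquad w_j^2:=2\Lambda_1\tau_j^2,\qquad g_j^2:=\frac2{c^2K\tau_j^2}.
$$

Finally, let $\rho^2:=\gamma/(4\Lambda_1)$ and $\Delta:=\pi/g_J$. The step $\Delta$ is then of order $\Lambda\sqrt{\theta MND/R_+}$. Direct substitution gives $J\lesssim\Lambda$ and

$$
t_0\le\frac\gamma M,\qquad w_0\ge1,\qquad4g_jw_{j-1}\le\rho\le\frac18,\qquad g_j^2=\frac{8t_{j-1}}{c^2\gamma K}.\tag{6}
$$

Consider a random vector $\mathbf l\in[0,1]^{n_0}$ with prior $q$, and start from $\mathbf u^0=\mathbf 0$. In round $j$, each entry $i$ receives $K$ answers obtained with gain $g_j$ and center $u_i^{j-1}$. These form the pseudo-observation

$$
y_i^j:=u_i^{j-1}+\frac1{cg_jK}\sum_{k=1}^K\eta_i^{(k)}.\tag{7}
$$

The estimate is then updated by

$$
\bar{\mathbf z}^j:=\frac{\int\mathbf z\,e^{-t_j\|\mathbf y^j-\mathbf z\|^2}q(d\mathbf z)}{\int e^{-t_j\|\mathbf y^j-\mathbf z\|^2}q(d\mathbf z)},\qquad
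\mathbf u^j:=\operatorname*{arg\,min}_{\|\mathbf u-\mathbf y^j\|_\infty\le2w_j}\|\mathbf u-\bar{\mathbf z}^j\|.\tag{8}
$$

Alternating a matched filter with a denoiser is familiar from [14]. The next lemma isolates the properties of (7) that the analysis uses.

**Lemma 3.** *Let $\mathbf u^j$ follow (8), where $\mathbf y^j=\mathbf l+\boldsymbol\beta^j+\boldsymbol\xi^j$. Let $\mathcal F_j$ be a $\sigma$-field that determines $\mathbf l$, $\boldsymbol\beta^j$, and the earlier rounds. Suppose that, whenever $\|\mathbf u^{j-1}-\mathbf l\|_\infty\le4w_{j-1}$,*

$$
|\beta_i^j|\le\frac\gamma8|u_i^{j-1}-l_i|\ \ \forall i,\qquad\mathbb E[e^{\mathbf v^T\boldsymbol\xi^j}\mid\mathcal F_j]\le e^{\tau_j^2\|\mathbf v\|^2/2}\ \ \forall\mathbf v.\tag{9}
$$

*Let $\mathcal E_j$ be the event that $\|\boldsymbol\xi^k\|_\infty\le w_k$ for $1\le k\le j$, and let $S_j:=t_j\mathbb E[\|\mathbf u^j-\mathbf l\|^2\mathbf 1_{\mathcal E_j}]$. Then $\|\mathbf u^j-\mathbf l\|_\infty\le4w_j$ on $\mathcal E_j$, and $\mathbb P(\mathcal E_J^c)\le2n_0Je^{-\Lambda_1}$. Furthermore,*

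$$
\sum_{j=0}^JS_j\le13\,[G(t)+t_0n_0],\qquad S_J\le(1+5\gamma)[G(t)+t_0n_0].\tag{10}
$$

*Proof:* See Appendix B. ∎

The proof uses a localized PAC-Bayesian argument in the manner of [18]. The first bound in (10) is a discrete analogue of the relation between information and integrated estimation error [19]. It matters because the loads of all $J$ rounds add up to a constant multiple of one description length.

When $\mathbf L$ is $(R,D)$-compressible, the bracket in (10), taken for the whole array, satisfies

$$
G(t)+t_0MN\le R_++tMND=(1+\gamma)tMND\le2R_+/\gamma.\tag{11}
$$

### C. Scheduling

Some rounds may carry far more load than others. Each channel is therefore delayed at random, which resembles the staggering used in spatial coupling [13]. In addition, sensor $n$ splits the channels into $V_n$ random groups. The integers $V_n$ are specified in Appendix C.

> **Algorithm 1: PSD map estimation from parity bits**
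>
> 1. Independently draw delays $\delta_m$ uniformly from $\{0,\ldots,J-1\}$ and labels $v_{mn}$ uniformly from $\{1,\ldots,V_n\}$.
> 2. Create a batch $(k,n,v)$ for each slot $k\in\{1,\ldots,2J-1\}$, sensor $n$, and group $v\le V_n$. Channel $m$ takes part if $v_{mn}=v$ and $1\le k-\delta_m\le J$. Its gain is then $a_m=g_{k-\delta_m}$; otherwise $a_m=0$.
> 3. Each sensor sends $C_0K$ pairs for each of its batches.
> 4. The fusion center processes the slots in order. In slot $k$, it extracts $K$ answers from every batch, using the current estimates as centers. Each channel with $j=k-\delta_m\in\{1,\ldots,J\}$ is then updated by (7)–(8) with its prior $q_m$.
> 5. Output the final estimates clipped to $[0,1]$. If some batch runs out of pairs, output zero.

The filters do not depend on the data, because the centers enter only through (3).

**Theorem 1.** *Suppose that the rows of $\mathbf L\in[0,1]^{M\times N}$ are independent and that $\mathbf L$ is $(R,D)$-compressible under a product prior $q_1\otimes\cdots\otimes q_M$.*

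*(a) There are integers $V_n$, depending on the law of $\mathbf L$ and on the priors, for which Algorithm 1 satisfies*

$$
\mathrm{MSE}\le(1+\theta)D,\qquad\sum_nP_n\le C\theta^{-2}(R+N\Lambda^3),\tag{12}
$$

*where $C$ is an absolute constant.*

*(b) Suppose also that the law of every row is invariant under a known transitive group of permutations of the sensors. Let the fusion center permute each prior by an independent uniform element of this group. Then (12) holds with equal $P_n$ and with a sensor design that depends only on $(M,N,R,D,\theta)$.*

*Proof:* See Appendix C. ∎

Together with Remark 1, Theorem 1 gives (1) for every bounded law with independent channels. Part (b) covers stationary maps sensed on a regular grid of a torus. In that case the sensors need to know nothing about the maps beyond the pair $(R,D)$.

**Remark 3 (Ordinary quantizers).** The bit (2) is a function of the output of a dithered uniform quantizer. Theorem 1 therefore also bounds the number of readings needed by sensors that send the whole quantizer index.

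## IV. Dependent Channels

Channels may be dependent, for instance because of common obstacles. This section allows any joint law and lets the fusion center tell each sensor when it has sent enough.

The recursion (8) is now applied to the whole array, with $n_0=MN$. In round $j$, each sensor goes through stages $k=0,1,\ldots,\lceil\log_2M\rceil$ until it receives an acknowledgment. Stage $k$ proceeds as follows.

1. The sensor sends $(1+C_0)2^kK$ pairs, with gain $2^{-k/2}g_j$ on every channel.
2. The fusion center averages $\operatorname{Re}Z$ over the first $2^kK$ pairs, with the current estimates as centers. It acknowledges if the average is at least $0.28$ or if the stage is the last one.
3. Upon acknowledgment, it extracts $2^kK$ answers from the remaining pairs and evaluates (7) with $(g_j,K)$ replaced by $(2^{-k/2}g_j,2^kK)$.

The output is formed as in step 5 of Algorithm 1.

**Theorem 2.** *Let $\mathbf L\in[0,1]^{M\times N}$ have any law that is $(R,D)$-compressible under $q$. The protocol above satisfies*

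$$
\mathrm{MSE}\le(1+\theta)D,\qquad\mathbb E\sum_nP_n\le C\theta^{-2}(R+N\Lambda^3).
$$

*Each sensor receives $O(\Lambda^2)$ feedback bits, and its design depends only on $(M,N,R,D,\theta)$.*

*Proof:* See Appendix D. ∎

By Remark 2, the theorem also applies to each individual array in a class of metric entropy $R$. The next result explains the hypotheses and the additive term of Theorem 1.

**Proposition 1.** *Consider schemes without feedback in which sensor $n$ sends a fixed number $P_n$ of bits, computed in any way from its exact spectrum.*

*(a) There is a law with i.i.d. entries and $R(0)\le\log(eMN)$ for which $\mathrm{MSE}\le1/(20MN)$ requires $\sum_nP_n\ge\frac N2(\log_2M-1)$.*

*(b) There is a law with dependent rows, invariant under all permutations of the sensors and with $R(0)\le M\log2+\log N$, for which $\mathrm{MSE}\le1/(100N)$ requires $\sum_nP_n\ge MN/4$.*

*Proof:* (a) Let the entries be Bernoulli with mean $1/(MN)$. Sensor $n$ sees exactly one active channel with probability at least $1/(eN)$. Given this event, the active channel is uniform and independent of the other messages. Condition on all randomness of the scheme. A message shared by $k$ candidates leaves squared error at least $1-1/k$, so the average error is at least $1-2^{P_n}/M$. If half of the sensors had $2^{P_n}\le M/2$, the total squared error would be at least $1/(4e)>1/20$.

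(b) Let one uniformly chosen sensor see $M$ fair bits, and let all others see zero. By Fano's inequality, describing $k$ fair bits with at most $k/2$ bits leaves a bit error rate of at least $0.11$. Rounding real estimates then shows that

$$
\text{the total squared error on these }k\text{ bits is at least }k/40.\tag{13}
$$

If $\sum_nP_n<MN/4$, at least half of the sensors have $P_n\le M/2$. Even when the chosen sensor is revealed, (13) gives $\mathrm{MSE}\ge1/(80N)$. ∎

## V. Minimax Rates for Sobolev Maps

Radio maps vary sharply near transmitters and obstacles and slowly elsewhere. Sobolev classes with integrability index $p<2$ model this uneven smoothness, whereas $p=2$ is the Hilbert setting of kernel methods.

Let the sensors form a regular grid on the torus $[0,1)^d$, with $N$ a power of $2^d$. Fix $p\in[1,2]$ and an integer $s>d/p$, and define

$$
\alpha:=\frac sd,\qquad\alpha_p:=\frac sd-\frac1p+\frac12.
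$$

Let $\mathcal P$ be the set of laws under which $l_1,\ldots,l_M$ are independent stationary fields with $0\le l_m\le1$ and Sobolev seminorm $|l_m|_{W^s_p}\le1$. The *risk* of a scheme is

$$
\sup_{\mathcal P}\ \frac1M\sum_m\mathbb E\|\hat l_m-l_m\|_{L^2}^2.
$$

**Theorem 3.** *Let $NP\ge M$.*

*(a) If $P\ge C\log^3(2MN)$, then Algorithm 1 with at most $P$ bits per sensor, followed by local polynomial interpolation, attains risk*

$$
\lesssim\Big(\frac M{NP}\Big)^{2\alpha}+N^{-2\alpha_p}.\tag{14}
$$

*(b) Every scheme that computes at most $NP$ bits from $\mathbf L$, even centrally, has risk at least a constant times (14). The second term is a lower bound even when $\mathbf L$ is known exactly.*

*(c) The risk is $\gtrsim(M/(NP))^{2\alpha_p}$ for each of the following:*

- *(i) any scheme that uses $NP$ exact readings, each of one channel at one point, even if the points and channels are chosen adaptively;*
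- *(ii) any estimator with values in a subspace of dimension at most $2NP$ that is chosen independently of the maps.*

*Proof:* See Appendix E. ∎

The exponents $\alpha$ and $\alpha_p$ are the classical entropy and sampling exponents [20], [21], and general linear measurements are known to exploit this kind of sparsity [22]. Theorem 3 shows that point sensors attain the better exponent, down to the floor set by the grid, by mixing across frequency.

In particular, on the order of

$$
MN^{-(\alpha-\alpha_p)/\alpha}+\log^3(2MN)
$$

parity bits per sensor match the error order of exact periodograms. By (c-i), scanning the channels separately requires on the order of $M$ real numbers per sensor.

Part (c-ii) covers the estimators of [1] when the kernel is fixed in advance, there are at most $NP$ parametric coefficients, and the optional nonnegativity constraints are not used. Their outputs lie in the span of the parametric basis and of one kernel function per reading. For example, with $d=s=2$ and $p=4/3$, their risk is at least of order $(M/(NP))^{3/2}$, whereas (14) is $(M/(NP))^2+N^{-3/2}$.

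## VI. Conclusions

For bounded maps, a filter, a power meter, and a dithered parity bit attain the centralized rate–distortion function at distortion $(1+\theta)D$, up to a factor $O(\theta^{-2})$ and a polylogarithmic overhead per sensor. This holds without feedback for independent channels, and with acknowledgments for every joint law. For independent stationary maps of uneven smoothness, spectral mixing also improves the error exponent.

The constants are large and were not optimized, so the results describe scaling and do not give a ready design. The cost of (8) depends on the prior; for the priors of Appendix E it reduces to wavelet shrinkage. Open questions include the exact order of the overhead, which lies between Proposition 1(a) and (12), and the treatment of signal-dependent measurement errors.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $g:=\pi/\Delta$. Almost surely, $(-1)^{\lfloor(y+\omega)/\Delta\rfloor}=\operatorname{sgn}\sin(g(y+\omega))$. Since $g\omega$ is uniform on $[0,2\pi)$, every real $y$ satisfies

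$$
\mathbb E\big[\operatorname{sgn}\sin(g(y+\omega))\,e^{-\mathrm ig\omega}\big]=-\frac{2\mathrm i}\pi e^{\mathrm igy}.
$$

Apply this identity to $b^+$ and its conjugate to $b^-$. Because $g(\varphi_m^+-\varphi_m^-)=\sigma_ma_m$, part (a) follows with $\kappa=(4/\pi^2)|\mathbb Ee^{\mathrm ig\nu}|^2$. For an independent copy $\nu'$,

$$
1\ge|\mathbb Ee^{\mathrm ig\nu}|^2=\mathbb E\cos(g(\nu-\nu'))\ge1-g^2\operatorname{Var}\nu\ge1-\pi^2/100,
$$

which gives the stated range of $\kappa$.

Part (b) uses the following result of Nacu and Peres [15, Thm. 2 and Prop. 21].

> Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is an algorithm that, from i.i.d. tosses of a coin with unknown heads probability $x\in I$, outputs heads with probability exactly $f(x)$. The number of tosses has an exponential tail, uniformly over $x\in I$.

If $\|\mathbf r\|\le1$, then $\prod_m\cos r_m\ge1-\|\mathbf r\|^2/2\ge1/2$. Hence

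$$
A:=\mathbb E\operatorname{Re}Z=\kappa\prod_m\cos r_m\in[0.18,0.41].\tag{15}
$$

For each pair, toss a coin with heads probability $(1+\operatorname{Re}Z)/2$. Unconditionally, these tosses are i.i.d. with heads probability $(1+A)/2$. Apply the cited result with $I=[0.59,0.71]$ and $f(x)=\frac12+\frac c{2(2x-1)}$. This produces a sign $\epsilon_1$ with mean $c/A$.

Next take a fresh pair, draw a sign $\epsilon_2$ with conditional mean $\operatorname{Im}Z$, and output $\boldsymbol\eta=\epsilon_1\epsilon_2\boldsymbol\sigma$, where $\boldsymbol\sigma$ belongs to this pair. Then

$$
\mathbb E[\epsilon_1\epsilon_2\mid\boldsymbol\sigma]=c\,\frac{\sin(\boldsymbol\sigma^T\mathbf r)}{\prod_m\cos r_m}.
$$

Adding the contributions of $\boldsymbol\sigma=\boldsymbol\eta$ and $\boldsymbol\sigma=-\boldsymbol\eta$ gives (4). Successive answers use fresh pairs, so they are i.i.d. The numbers of pairs that they consume are i.i.d. with a uniform exponential tail, and Chernoff's bound supplies $C_0$. ∎

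*Proof of Lemma 2.* Let $T_m:=\tan r_m$. Then (4) equals $2^{-M}[1+c\operatorname{Im}\prod_m(1+\mathrm i\eta_mT_m)]$. Consequently, for $\mathbf x\in[-1,1]^M$,

$$
\mathbb E\prod_m(1+x_m\eta_m)=1+c\operatorname{Im}\prod_m(1+\mathrm ix_mT_m).\tag{16}
$$

Taking a single nonzero $x_m$ gives $\mathbb E\eta_m=cT_m$.

Every nonnegative function on $\{\pm1\}$ is a nonnegative multiple of some $1+x\eta$ with $|x|\le1$. It therefore suffices to bound (16). Since $\prod_m(1+T_m^2)=\prod_m\cos^{-2}r_m\le4$, one has $\sum_mT_m^2\le3$, and the complex product in (16) has modulus at most $2$. Put $B:=\sum_m|x_mT_m|\le\sqrt3\|\mathbf x\|$. Then

$$
\Big|\operatorname{Im}\prod_m(1+\mathrm ix_mT_m)-\sum_mx_mT_m\Big|\le3B^2.
$$

Indeed, the left side is at most $\sinh B-B\le B^2$ if $B\le1$, and at most $2+B$ otherwise. Thus (16) is at most $\exp\sum_m(cT_mx_m+9cx_m^2)$.

On the other hand, $\mathbb E(1+x_m\eta_m)^2=1+y$ with $y=2cT_mx_m+x_m^2$. Here $y\ge-3c^2$ and $y^2\le(1+2\sqrt3c)^2x_m^2\le1.15x_m^2$. For $y\ge-3c^2$, Taylor's formula gives $\log(1+y)\ge y-0.51y^2$. Therefore

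$$
\tfrac12\log(1+y)\ge cT_mx_m+x_m^2/5.
$$

Since $9c<1/5$, (5) follows. The last claim follows from (5) with $h_m(\eta)=e^{v_m(\eta-\mathbb E\eta_m)}$ and Hoeffding's lemma. ∎

## Appendix B: Proof of Lemma 3

Initially, $\|\mathbf u^0-\mathbf l\|_\infty\le1\le4w_0$. Suppose that the sup-norm bound holds on $\mathcal E_{j-1}$. Then (9) gives $\|\boldsymbol\beta^j\|_\infty\le\gamma w_{j-1}/2\le w_j$. On $\mathcal E_j$, the vector $\mathbf l$ therefore belongs to the box in (8). This implies

$$
\|\mathbf u^j-\mathbf l\|_\infty\le4w_j,\qquad\|\mathbf u^j-\mathbf l\|\le\|\bar{\mathbf z}^j-\mathbf l\|.
$$

Also by (9), on $\mathcal E_{j-1}$ each entry of $\boldsymbol\xi^j$ exceeds $w_j$ in modulus with conditional probability at most $2e^{-\Lambda_1}$. Induction and a union bound prove the first two claims.

Now condition on $\mathcal F_j$, work on $\mathcal E_{j-1}$, and drop the superscript $j$. With $\mathbf h:=\mathbf z-\mathbf l$, the weights in (8) are proportional to $\exp(-t_j\|\mathbf h\|^2+2t_j(\boldsymbol\beta+\boldsymbol\xi)^T\mathbf h)$. Let $0<t'\le(1-2\gamma)t_j$. By Jensen's inequality, $t'\|\bar{\mathbf z}-\mathbf l\|^2$ is at most the logarithm of the weighted average of $e^{t'\|\mathbf h\|^2}$. Using $|2\boldsymbol\beta^T\mathbf h|\le\gamma\|\mathbf h\|^2+\|\boldsymbol\beta\|^2/\gamma$ in the numerator and denominator of this average yields

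$$
\begin{aligned}
t'\|\bar{\mathbf z}-\mathbf l\|^2\le{}&\log\int e^{-[(1-\gamma)t_j-t']\|\mathbf h\|^2+2t_j\boldsymbol\xi^T\mathbf h}\,dq\\
&-\log\int e^{-(1+\gamma)t_j\|\mathbf h\|^2+2t_j\boldsymbol\xi^T\mathbf h}\,dq+\frac{2t_j}\gamma\|\boldsymbol\beta\|^2.
\end{aligned}
$$

Take the expectation over $\boldsymbol\xi$. In the first term, move it inside the logarithm and use (9), noting that $2t_j^2\tau_j^2=\gamma t_j$. The second logarithm is convex in $\boldsymbol\xi$, and (9) implies that $\boldsymbol\xi$ is centered. Its expectation is thus at least its value at zero. Bounding $\boldsymbol\beta$ by (9) then gives

$$
t'\,\mathbb E[\|\bar{\mathbf z}-\mathbf l\|^2\mid\mathcal F_j]\le G_{\mathbf l}((1+\gamma)t_j)-G_{\mathbf l}((1-2\gamma)t_j-t')+\frac\gamma{16}t_{j-1}\|\mathbf u^{j-1}-\mathbf l\|^2.\tag{17}
$$

The difference of the two $G_{\mathbf l}$ terms is nonnegative, so the indicator of $\mathcal E_{j-1}$ can be dropped from it when averaging.

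With $t'=t_j/4$, (17) implies

$$
S_j\le4[G(2t_j)-G(t_j/2)]+\tfrac\gamma4S_{j-1}.
$$

Summed over $j$, the brackets telescope to at most $G(2t)+G(t)\le3G(t)$. Since $S_0\le t_0n_0$ and $\gamma\le1/16$, the first bound in (10) follows.

With $j=J$ and $t'=(1-2\gamma)t$, (17) and the concavity of $G$ give

$$
(1-2\gamma)S_J\le(1+\gamma)G(t)+\tfrac\gamma{16}S_{J-1}\le(1+2\gamma)[G(t)+t_0n_0].
$$

The second bound follows because $(1+2\gamma)/(1-2\gamma)\le1+5\gamma$. ∎

## Appendix C: Proof of Theorem 1

Write $[r]$ for $r$ clipped to $[-1,1]$.

*Step 1: A reference process.* For each channel $m$ separately, run (7)–(8) with prior $q_m$, using conditionally independent signs of mean $c\tan[r]$, where $r=g_j(l_{mn}-u_{mn}^{j-1})$. Let $\boldsymbol\xi^j$ be the centered part of $\mathbf y^j$.

If $\|\mathbf u_m^{j-1}-\mathbf l_m\|_\infty\le4w_{j-1}$, then $|r|\le\rho$ by (6). The bias then satisfies

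$$
\frac{|\tan r-r|}{g_j}\le\frac{|r|^3}{2g_j}\le\frac\gamma8|l_{mn}-u_{mn}^{j-1}|.\tag{18}
$$

Hoeffding's lemma gives the other condition in (9). Hence Lemma 3 applies with $n_0=N$. Denote its events by $\mathcal E_{m,j}$, and define

$$
X_{mnj}:=g_j^2(l_{mn}-u_{mn}^{j-1})^2\mathbf 1_{\mathcal E_{m,j-1}}\in[0,\rho^2],\qquad\lambda_n:=\sum_m\sum_{j=1}^J\mathbb EX_{mnj}.
$$

For a product prior, $G$ is the sum of the corresponding functions of the rows. Therefore (6), (10), and (11) give

$$
\sum_n\lambda_n\le\frac{208R_+}{c^2\gamma^2K}=:N\bar\lambda.\tag{19}
$$

*Step 2: The bit count.* For part (a), take $V_n:=1+\lfloor4\lambda_n/J\rfloor$.

For part (b), permuting a prior does not change $G$, since the law of the row is invariant. The reference process with a uniformly permuted prior is invariant under the group. By transitivity, all $\lambda_n$ are then equal, and hence at most $\bar\lambda$. Take $V_n:=1+\lfloor4\bar\lambda/J\rfloor$, which depends only on $(M,N,R,D,\theta)$.

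In both cases $\lambda_n/(JV_n)\le1/4$. The number of batches is at most $2JN+8N\bar\lambda$, and each batch has $2C_0K$ bits. By (19),

$$
\sum_nP_n\lesssim NJK+R_+/\gamma^2\lesssim\theta^{-2}(R+N\Lambda^3).
$$

*Step 3: An ideal network.* Run Algorithm 1 with an unlimited supply of pairs and one modification. In a batch with $\|\mathbf r\|>1$, the answers are drawn externally, with independent entries of means $c\tan[r_m]$. In every other batch they are i.i.d. with law $\mu_{\mathbf r}$ by Lemma 1, because the centers depend only on earlier batches.

Order all answers by slot and then in any fixed way. The *private history* of channel $m$ consists of $\mathbf l_m$, its delay and labels, its prior permutation if there is one, and the $m$th entries of the answers produced so far. Given the entire past, the next entry $\eta_m$ has mean $c\tan[r_m]$, and $r_m$ is a function of the private history. Consequently, given its delay and labels, each channel evolves exactly as its reference process.

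*Step 4: A product inequality for histories.* If $F_m\ge0$ is a bounded function of the complete private history of channel $m$, then

$$
\mathbb E\prod_mF_m\le\prod_m(\mathbb EF_m^2)^{1/2}.\tag{20}
$$

To prove this, let $W_m^i$ be the square root of the conditional expectation of $F_m^2$ given the private history after $i$ answers. Given the entire past, $W_m^{i+1}$ is a function of the next $\eta_m$ alone. By Step 3, its conditional second moment is $(W_m^i)^2$.

Apply (5) if $\|\mathbf r\|\le1$, and independence together with the Cauchy–Schwarz inequality otherwise. It follows that $\prod_mW_m^i$ is a supermartingale. Its final value is $\prod_mF_m$. Its initial factors are independent and satisfy $\mathbb EW_m^0\le(\mathbb EF_m^2)^{1/2}$. This proves (20).

*Step 5: Overloads are rare.* Fix a batch $(k,n,v)$. Let $X_m:=X_{m,n,k-\delta_m}$ if channel $m$ takes part in it, and $X_m:=0$ otherwise. By Step 3 and the uniformity of the delays and labels,

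$$
\sum_m\mathbb EX_m\le\frac{\lambda_n}{JV_n}\le\frac14.
$$

Use (20) with $F_m=e^{X_m/(2\rho^2)}$, together with $e^x\le1+2x$ on $[0,1]$. This gives $\mathbb E\exp(\sum_mX_m/(2\rho^2))\le e^{1/(4\rho^2)}$. By Markov's inequality,

$$
\mathbb P\Big(\sum_mX_m>1\Big)\le e^{-1/(4\rho^2)}\le e^{-\Lambda_1}.
$$

When all events $\mathcal E_{m,J}$ hold, $\sum_mX_m$ is the load of the batch.

*Step 6: The distortion.* Call a run of the ideal network successful if all $\mathcal E_{m,J}$ hold, no load exceeds one, and no batch consumes more than $C_0K$ pairs. In a successful run, the actual algorithm coincides with the ideal network.

By Lemmas 1 and 3, Step 5, and $K\ge\Lambda_1$, the failure probability is at most

$$
(2MNJ+4JN+16N\bar\lambda)e^{-\Lambda_1}.
$$

Here $N\bar\lambda\le R_+/\gamma$, and each of $MN$, $J$, $R_+/\gamma$, and $1/(\gamma D)$ is $O(e^\Lambda)$. The failure probability is thus at most $\gamma D$ for a sufficiently large absolute $C_1$.

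A failure costs at most one per entry. By Step 3, (10), and (11),

$$
\mathrm{MSE}\le(1+5\gamma)(1+\gamma)D+\gamma D\le(1+\theta)D.\qquad∎
$$

## Appendix D: Proof of Theorem 2

Regard $\mathbf L$ as a vector $\mathbf l$ of dimension $MN$. Consider a round that starts with $\|\mathbf u^{j-1}-\mathbf l\|_\infty\le4w_{j-1}$. In stage $k$, every $|r_m|$ is at most $2^{-k/2}\rho$. In particular, the load in the last stage is at most $\rho^2\le1/4$.

The test statistic has mean $A=\kappa\prod_m\cos r_m$. Since $1-x^2/2\le\cos x\le e^{-x^2/2}$ for $|x|\le1$,

$$
\|\mathbf r\|^2>1\ \Rightarrow\ A<0.25,\qquad\|\mathbf r\|^2\le\tfrac14\ \Rightarrow\ A>0.31.
$$

Call a decision wrong if it acknowledges in the first case or fails to acknowledge in the second. By Hoeffding's inequality, each decision is wrong with conditional probability at most $\exp(-0.03^2K/2)\le e^{-\Lambda_1}$.

Define an ideal protocol in which wrong decisions are corrected and the supply of pairs is unlimited. If a round starts with the sup-norm bound violated, let this protocol continue arbitrarily. Include the acknowledged stages of round $j$ in $\mathcal F_j$.

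The tests and the answers use different pairs. Given $\mathcal F_j$, the answers are therefore independent, with laws of the form (4). The calculation (18) applies with the reduced gain. By Lemma 2, the noise vector of each sensor satisfies

$$
\mathbb Ee^{\mathbf v^T\boldsymbol\xi}\le\exp\Big(\frac{2^kK\|\mathbf v\|^2}{(c\,2^{-k/2}g_j\,2^kK)^2}\Big)=e^{\tau_j^2\|\mathbf v\|^2/2}.
$$

Thus (9) holds for the whole array, and Lemma 3 applies with $n_0=MN$.

On $\mathcal E_{j-1}$, if sensor $n$ is acknowledged at a stage $k\ge1$, the load of the preceding stage exceeded $1/4$. Hence its acknowledged stage always satisfies

$$
2^k\le1+8g_j^2\sum_m(l_{mn}-u_{mn}^{j-1})^2.
$$

The sensor sends at most $4(1+C_0)2^kK$ bits in this round. Call a run successful if $\mathcal E_J$ holds, no decision needs correction, and no stage runs out of pairs. By (6), (10), and (11), successful runs contribute

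$$
\lesssim NJK+\gamma^{-1}\sum_jS_j\lesssim NJK+R_+/\gamma^2
$$

to the expected number of bits.

The failure probability is $O(MNJe^{-\Lambda_1})$, which is at most $\gamma D/M$ for large $C_1$. The actual protocol never uses more than $O(MNJK)$ bits, so failures contribute $O(NJK)$. This proves the bound on the bits. The MSE bound follows as in Step 6 of Appendix C. Each sensor receives at most $J(1+\lceil\log_2M\rceil)$ feedback bits. ∎

## Appendix E: Proof of Theorem 3

*Part (a).* For $s>d/p$, a function $f$ on a cube $Q$ of side $h$ has a polynomial approximation $f_Q$ of degree below $s$ with

$$
\|f-f_Q\|_{L^\infty(Q)}\lesssim h^{s-d/p}|f|_{W_p^s(Q)};\tag{21}
$$

see [23, Ch. 4]. Let $f$ be a map in the class. Expand the vector $N^{-1/2}(f(\mathbf x_n))_n$ in a periodized orthonormal discrete Daubechies basis with $s$ vanishing moments [24]. Level $j$ has $O(2^{jd})$ coefficients $f_{jk}$. The mean coefficient, which lies in $[0,1]$, is included in level zero.

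Before periodization, a wavelet of level $j$ has unit norm, annihilates sampled polynomials of degree below $s$, and is supported in a cube of side $O(2^{-j})$. At each level these cubes have bounded overlap. By (21) and the Cauchy–Schwarz inequality,

$$
\sum_k|f_{jk}|^p\lesssim2^{-jd\alpha_pp}.
$$

Choose $H=2^{j_0d}\le N$ and put $\varepsilon:=H^{-\alpha-1/2}$. Since $p(\alpha+1/2)=p\alpha_p+1$,

$$
\sum_k|f_{jk}/\varepsilon|^p\lesssim H\,2^{-(j-j_0)d\alpha_pp}.\tag{22}
$$

Round $f_{jk}/\varepsilon$ toward zero to an integer $z_{jk}$. Count coefficients for $j\le j_0$ and use (22) for $j>j_0$. The rounding error per sensor is then

$$
\sum_{j,k}(f_{jk}-\varepsilon z_{jk})^2\le\varepsilon^2\sum_{j,k}\min(1,|f_{jk}/\varepsilon|^p)\lesssim\varepsilon^2H=H^{-2\alpha}.
$$

Let $q_m$ be the prior under which the coefficients are $\varepsilon z_{jk}$, where the integers $z_{jk}$ are independent with probabilities proportional to $e^{-a_j|z|^p}$, and

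$$
a_j:=\begin{cases}2^{(j-j_0)d(\alpha_pp+1)},&j\le j_0,\\2d(j-j_0),&j>j_0.\end{cases}
$$

By (22), the rounded coefficients satisfy $\sum_ja_j\sum_k|z_{jk}|^p\lesssim H$. The logarithm of each normalizing constant is at most $\log(1+2/(e^{a_j}-1))$. This is $O(1+j_0-j)$ for $j\le j_0$ and $O(e^{-2d(j-j_0)})$ for $j>j_0$, so these logarithms also sum to $O(H)$. The rounded vector thus has prior mass at least $e^{-CH}$.

Consequently, every law in $\mathcal P$ is $(CMH,CH^{-2\alpha})$-compressible under one product prior. Theorem 1(b), with $\theta=1$ and the translation group of the grid, gives $\mathrm{MSE}\lesssim H^{-2\alpha}$ with $O(MH/N+\log^3(2MN))$ bits per sensor. One can therefore take $H\gtrsim\min(N,NP/M)$. If this minimum is too small to permit $H\ge1$ and $CH^{-2\alpha}\le1$, then (14) is bounded below by a constant and the zero output suffices.

Finally, interpolate on each grid cell by the tensor Lagrange polynomial through $s^d$ neighboring nodes. This linear map $\mathcal I$ satisfies $\|\mathcal I\mathbf v\|_{L^2}^2\lesssim\|\mathbf v\|^2/N$. Let $Q$ range over cubes of side $O(N^{-1/d})$, each containing one cell and its nodes. By (21) and $p\le2$,

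$$
\|f-\mathcal If\|_{L^2}^2\lesssim N^{-2\alpha_p}\sum_Q|f|_{W_p^s(Q)}^2\lesssim N^{-2\alpha_p}.
$$

Since $N^{-2\alpha}\le N^{-2\alpha_p}$, (14) follows.

*Part (b).* Fix a smooth nonzero $\psi$ supported in $(0,1)^d$, with $0\le\psi\le1$ and $|\psi|_{W_p^s}\le1$. For $h\le1$, put $\psi_h(\mathbf x):=h^{s-d/p}\psi(\mathbf x/h)$, so that $\|\psi_h\|_{L^2}^2=\|\psi\|_{L^2}^2h^{2d\alpha_p}$. With independent fair bits $\zeta_m\in\{0,1\}$ and independent uniform shifts $\boldsymbol\chi_m$, the model

$$
l_m(\mathbf x)=\zeta_m\psi_h(\mathbf x-\boldsymbol\chi_m)\tag{23}
$$

belongs to $\mathcal P$.

Take $h^d=1/(2N)$. With probability at least $1/2$, the support of the bump contains no sensor. The array then carries no information on $\zeta_m$, and the conditional error is at least $\|\psi_h\|_{L^2}^2/4$. This gives the second term of (14).

For the first term, let $1/h$ be the smallest integer with $Mh^{-d}\ge2NP$. With independent fair bits $\zeta_{m\mathbf k}$, set

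$$
l_m(\mathbf x)=h^s\sum_{\mathbf k}\zeta_{m\mathbf k}\,\psi\big((\mathbf x-\boldsymbol\chi_m)/h-\mathbf k\big),
$$

where the sum runs over the $h^{-d}$ cells of the torus. This law also belongs to $\mathcal P$. Reveal the shifts and project the estimate onto the disjointly supported bumps. By (13), the risk is $\gtrsim h^{2s}\gtrsim(M/(NP))^{2\alpha}$.

*Part (c).* Use (23) with $h^d=M/(8NP)$.

For (i), let $Q_m$ be the number of readings of channel $m$ in the run where $\zeta_m$ is set to zero. Since $\zeta_m=0$ has probability $1/2$, one has $\sum_m\mathbb EQ_m\le2NP$. This run does not depend on $\boldsymbol\chi_m$. The bump therefore covers one of its $Q_m$ points with probability at most $h^d\mathbb EQ_m$. If it covers none, the runs with $\zeta_m=0$ and $\zeta_m=1$ coincide. The risk is thus at least

$$
\tfrac14\|\psi_h\|_{L^2}^2\,(1-2NPh^d/M)=\tfrac3{16}\|\psi_h\|_{L^2}^2.
$$

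For (ii), the covariance operator of $(l_1,\ldots,l_M)$ is block diagonal, and each block is diagonal in the Fourier basis. Its eigenvalues are at most $\|\psi_h\|_{L^1}^2\le h^d\|\psi_h\|_{L^2}^2$, and its trace is at least $M(1/2-h^d/4)\|\psi_h\|_{L^2}^2$. The expected squared distance from the maps to a fixed subspace of dimension $2NP$ is at least the trace minus the $2NP$ largest eigenvalues. The risk is therefore at least

$$
\big(\tfrac12-\tfrac1{32}-\tfrac14\big)\|\psi_h\|_{L^2}^2.
$$

In both cases, $\|\psi_h\|_{L^2}^2\gtrsim(M/(NP))^{2\alpha_p}$ completes the proof. ∎
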